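# When does a binary teacher with random correlations exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the teacher-student setting for restricted Boltzmann machines, random correlations between $P$ teacher patterns have been modeled by the projected Wishart distribution $\mathcal W(c,D)$, which has correlation strength $c$ and $D$ degrees of freedom. We ask when binary patterns with such a covariance matrix exist as $P\to\infty$. For $c=0$, the threshold is known to be $D=P$. We prove that strong correlations move it to $D=P+P^{3/4+o(1)}$. For $2/3\le c<1$, with high probability there is no binary teacher when $D\ge2$ and $D-P$ is at most a small multiple of $P^{3/4}$. For every $0\le c<1$, with high probability there is one when $D-P$ is at least a large multiple of $P^{3/4}(\log P)^{1/4}$. Letting $c\to1$, we obtain the same bounds for embedding the squared distances of Gaussian points isometrically in $\ell_1$. In particular, the cut cone occupies a vanishing fraction of the cone of distances of negative type.

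## 1 Introduction

In the teacher-student setting, a restricted Boltzmann machine (RBM) is trained on data generated by another RBM. Structure can be put into the data by correlating the patterns of the teacher. Hou, Wong and Huang studied two correlated patterns [1]. Thériault, Tosello and Tantari treated any finite number $P$ of patterns with a covariance matrix $Q$ [2, Chapter 3]. To represent irregular correlations, they sampled $Q$ from the projected Wishart distribution $\mathcal W(c,D)$, mostly with $D=P$, and used it for binary teachers among others.

This distribution was chosen in [2] because it produces positive semidefinite matrices with unit diagonal. Such matrices form the *elliptope*. The covariance matrices of symmetric binary variables form a smaller set, the *cut polytope* [3, 4]. It is therefore not clear that the binary teacher exists.

Avis, Devroye and Deza showed that the volumes of the two sets differ by a factor of at most $(\pi/2)^{P(P-1)/2}$ [5]. The recent work [6] shows that their ratio tends to one. It also shows that, for $c=0$, the transition to membership in the cut polytope occurs between $D=P-1$ and $D=P$, where $Q$ becomes invertible. A bipartite analogue, also with $c=0$, was studied earlier in connection with Bell inequalities [7]. To our knowledge, the case $c>0$ has not been considered.

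In this work, we show that invertibility is not enough when the correlations are strong. In Section 2, we define the problem. In Section 3.1, we locate the threshold at $D-P=P^{3/4+o(1)}$ for $2/3\le c<1$. In Section 3.2, we explain the exponent. In Section 3.3, we take $c\to1$ and find that the volume comparison of [6] is reversed for the tangent cones at a vertex. The proofs are in the Appendices.

## 2 Model

The columns $\xi\in\{-1,+1\}^P$ of the weight matrix of a binary teacher are i.i.d. with mean zero and covariance $Q$. A law $\mu$ for these columns exists if and only if $Q$ belongs to the cut polytope

$$\mathcal B_P=\operatorname{conv}\{\xi\xi^T:\xi\in\{-1,+1\}^P\}.$$

Indeed, a random global sign sets the mean to zero without changing $\xi\xi^T$. We call such a $Q$ *binary*. The overlap matrix of any $P$ binary patterns of any length lies in the closed set $\mathcal B_P$. Dropping the independence of the columns, or taking the number of visible units to infinity, therefore gives no other matrices.

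For $0\le c<1$, let $A$ be a $P\times D$ matrix with independent centered Gaussian columns of covariance $(1-c)I+c\mathbf 1\mathbf 1^T$. Let $R$ be the diagonal matrix of the lengths of its rows, and let $V=R^{-1}A$. The distribution $\mathcal W(c,D)$ is the law of $Q=VV^T$. We study

$$\pi(c,P,D)=\Pr(Q\in\mathcal B_P).$$

## 3 Results and discussion

### 3.1 Existence threshold

**Theorem 1.** *There are absolute constants $\kappa_1,\kappa_2>0$ such that the following holds as $P\to\infty$.*

*(a) $\pi(c,P,D)\to1$ uniformly over $0\le c<1$ and $D\ge P+\kappa_2P^{3/4}(\log P)^{1/4}$.*

*(b) $\pi(c,P,D)\to0$ uniformly over $2/3\le c<1$ and $2\le D\le P+\kappa_1P^{3/4}$.*

Part (b) covers the choice $D=P$ of [2]. For $c\ge2/3$ and large $P$, almost no sample of $\mathcal W(c,P)$ is the covariance of a binary teacher, whatever the sampling method. Averages over this distribution still make sense for Gaussian teachers. The binary phase diagrams of [2] have $P=2$ and $P=3$, so our asymptotic statement does not apply to them. Part (a) shows that a vanishing relative increase of $D$ restores the binary teacher.

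### 3.2 Origin of the exponent

We first describe the mechanism informally. The matrix $Q$ is close to $aa^T+(1-c)W$, where $W$ is a Wishart matrix and the entries of $a$ fluctuate around $\sqrt c$ on the scale $P^{-1/2}$.

The simplest way to produce $aa^T$ is to use columns in which nearly all patterns agree. To match the fluctuations of $a$, these columns must have their entries flipped with probabilities of order $P^{-1/2}$. Such sparse flips add a variance of order $P^{-1/2}$ in nearly every direction, which has to fit under the smallest eigenvalues of $W$. Those are of order $(D-P)^2/P^2$, and the two scales match when $D-P\sim P^{3/4}$.

To prove (a), we show that a multiple of the identity of order $(D-P)^2/D^2$ can be removed from $W$ while staying close to $\mathcal B_P$. This margin absorbs the flips and all other errors. The main step is an exact identity between tridiagonal models of rectangular and square Wishart matrices (see Appendix C).

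To prove (b), we must exclude every other construction (see Appendix D). An entropy bound shows that nearly unanimous columns have positive weight, and this is where $c\ge2/3$ is needed. The small eigenvalues then force these columns to cluster around one vertex of the hypercube. Finally, the cluster is too narrow for its mean to match the fluctuations of $a$.

### 3.3 The limit of strong correlations

A distance $d=(d_{ij})_{i<j\le P}$ is of *negative type* if $d_{ij}=|z_i-z_j|^2$ for some Euclidean points $z_i$. These distances form a cone $\mathrm{NEG}_P$. The distances that embed isometrically in $\ell_1$ form the *cut cone* $\mathrm{CUT}_P$, which is generated by the vectors $(1-\xi_i\xi_j)_{i<j}$ [3]. Under the map $Q\mapsto(1-Q_{ij})_{i<j}$, they are the tangent cones of the elliptope and of $\mathcal B_P$ at the vertex $\mathbf 1\mathbf 1^T$. Since Theorem 1 is uniform in $c$, we can let $Q$ approach this vertex (see Appendix E).

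**Corollary 2.** *Let $D\ge P$, let $z_1,\dots,z_P$ be independent standard Gaussian points in $\mathbb R^{D-1}$, and let $d_{ij}=|z_i-z_j|^2$. As $P\to\infty$, the probability that $d$ embeds isometrically in $\ell_1$ tends to $1$ if $D-P\ge\kappa_2P^{3/4}(\log P)^{1/4}$, and to $0$ if $D-P\le\kappa_1P^{3/4}$.*

**Corollary 3.** *Let $H=\{d:\sum_{i<j}d_{ij}\le1\}$. Then*

$$\lim_{P\to\infty}\frac{\operatorname{vol}(\mathrm{CUT}_P\cap H)}{\operatorname{vol}(\mathrm{NEG}_P\cap H)}=0 .$$

Thus almost every correlation matrix is binary by [6], but almost no distance of negative type is an $\ell_1$ metric. The difference comes from the lengths of the points. For random points on a sphere, $P$ dimensions suffice by [6]. Gaussian points have lengths with relative fluctuations of order $P^{-1/2}$, and they need $P^{3/4+o(1)}$ more dimensions.

## 4 Conclusion

For $2/3\le c<1$, we show that binary teachers with projected Wishart covariance appear at $D-P=P^{3/4+o(1)}$, whereas they appear at $D=P$ for $c=0$. The same exponent governs the $\ell_1$ embedding of squared Gaussian distances.

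Two questions remain open. First, our bounds differ by a factor of $(\log P)^{1/4}$, and we expect the lower one to have the correct order. Second, for $0<c<2/3$ we prove only the existence statement. We did not optimize the constant $2/3$, and it would be interesting to find the correlation strength at which $D=P$ ceases to suffice.

## Appendix A. Definitions and standard results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, in which matrix errors $O(\cdot)$ are measured. The letter $C$ denotes absolute constants. "With high probability" (w.h.p.) and $o(1)$ refer to $P\to\infty$, uniformly in $c$ and $D$. We set

$$\delta=1-c,\qquad D'=D-1,\qquad\omega=\sqrt{\log P/P},\qquad\Delta(X)=\min_{Y\in\mathcal B_P}\|X-Y\| .$$

The function $\Delta$ is convex and 1-Lipschitz.

### A.1 Decomposition of $Q$

Assume $D\ge P$. Write $A=\sqrt c\,\mathbf 1h^T+\sqrt\delta Z$, where $h\in\mathbb R^D$ and $Z$ are independent and standard Gaussian. After a rotation, $h$ points along the first axis. Let $\zeta$ be the first column of $Z$, and let $Z'$ be the remaining $P\times D'$ matrix, with rows $z_i'$. Row $i$ of $V$ is $(a_i,b_iU_i)$, where

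$$a_i=\frac{\sqrt c\,|h|+\sqrt\delta\,\zeta_i}{R_i},\qquad b_i=\frac{\sqrt\delta\,|z'_i|}{R_i},\qquad U_i=\frac{z'_i}{|z_i'|},\qquad a_i^2+b_i^2=1 .$$

The matrix $U$ with rows $U_i$ is independent of $(a,b)$. Let $R_0^2=c|h|^2+\delta D$ and $W=Z'Z'^T/D'$. By Gaussian tail bounds, w.h.p. $\|U\|\le3$, $\|W\|\le9$ and, for all $i$,

$$R_0^2=D(1+O(\omega)),\qquad R_i=R_0(1+O(\sqrt\delta\,\omega)),\qquad b_i^2=\delta(1+O(\omega)).\tag{1}$$

Consequently,

$$Q=aa^T+\delta\,(W+O(\omega)).\tag{2}$$

### A.2 Cited results

Besides the Marchenko–Pastur law, we use the following facts.

**(F1) Arcsine law [8].** If the entrywise sine $\sin(\pi Q/2)$ is a correlation matrix, then the signs of the corresponding Gaussian vector have covariance $Q$. It follows that $I+E\in\mathcal B_P$ whenever $E$ is symmetric with zero diagonal and $\|E\|\le1/2$. Indeed, the operator norm is submultiplicative under entrywise products, so $\|\sin(\pi E/2)\|\le\sinh(\pi/4)<1$.

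**(F2) Bidiagonal model [9].** The singular values of a standard Gaussian $P\times(P+k)$ matrix are distributed as those of the $P\times P$ bidiagonal matrix $B$ with independent entries $B_{jj}\sim\chi_{k+j}$ and $B_{j+1,j}\sim\chi_j$.

**(F3) Concentration [10].** If $F$ is $L$-Lipschitz on $SO(P)$ for the Frobenius norm, then $\Pr(|F-\mathbb EF|>t)\le2e^{-Pt^2/(CL^2)}$ under the Haar measure.

**(F4) Small singular values [11].** The $l$-th smallest singular value of a standard Gaussian $D\times D$ matrix is at most $Cl/\sqrt D$ with probability at least $1-e^{-l/C}$. By interlacing, if $G$ is a submatrix with $P-1$ or $P$ rows, then the $r$-th smallest eigenvalue of $GG^T/D$ is at most $C(r+D-P)^2/P^2$ with probability at least $1-e^{-r/C}$.

**(F5) Restricted isometry [12].** Let $\Pi_F$ project on a uniformly random $r$-dimensional subspace $F$ of $\mathbb R^P$ or of $\mathbf 1^\perp$. On a fixed $l$-dimensional subspace of the same space,

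$$|\Pi_Fx|^2\ge\frac r{4P}|x|^2\tag{3}$$

holds for all $x$ with probability at least $1-e^{Cl-r/C}$. Define $r(K)=\lceil C_1K\log(eP/K)\rceil$, with $C_1$ a large absolute constant. If $r=r(K)<P$, then Eq. (3) holds simultaneously on any $\binom PK$ fixed subspaces of dimension at most $K+2$, with probability at least $1-1/P$.

**(F6) Entropy bound [13].** The binary entropy of $p$ is at most $(4p(1-p))^{1/\log4}\log2$. Since $1/\log 4>2/3$, at most $2^{Pu^{2/3}}$ vectors in $\{-1,+1\}^P$ have a given magnetization $m=\frac1P\sum_i\xi_i$, where $u=1-m^2$.

## Appendix B. Square Wishart matrices

The next lemma is a weak form of the $c=0$ result of [6] and is not new. We give a direct second moment proof so that the paper is self-contained.

**Lemma 4.** *Let $Z$ be a standard Gaussian $P\times P$ matrix. For large $P$, $\Delta(ZZ^T/P)\le C\omega$ with probability at least $1/2$.*

*Proof.* In this proof, $V$ is the matrix of the normalized rows $v_i$ of $Z$. W.h.p. $\|V\|\le3$ and $VV^T=ZZ^T/P+O(\omega)$.

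Let $\sigma$ be the uniform law on the sphere of radius $\sqrt P$. Take $g,g'$ on this sphere with $g\cdot g'=P\rho$, and let $v$ be a uniform unit vector. The densities of $v\cdot g$ and of $(v\cdot g,v\cdot g')$ are

$$f(x)=c_P\Big(1-\frac{x^2}P\Big)_+^{\frac{P-3}2},\qquad f_\rho(x,y)=\frac{P-2}{2\pi P\sqrt{1-\rho^2}}\Big(1-\frac qP\Big)_+^{\frac{P-4}2},$$

where $c_P\to(2\pi)^{-1/2}$ and $q=\frac{(x+y)^2}{2(1+\rho)}+\frac{(x-y)^2}{2(1-\rho)}$.

Let $\varphi(x)=P^2|x|/2$ when $|x^2-1|\le P^{-2}$, and $\varphi(x)=0$ otherwise. This is a symmetric probability density with variance 1. Define $w=\varphi/f\le CP^2$ and

$$\nu(dg)=\prod_{i=1}^Pw(v_i\cdot g)\,\sigma(dg),$$

$$1+\Gamma(\rho)=\mathbb E_v\,w(v\cdot g)w(v\cdot g')=\iint\frac{f_\rho(x,y)}{f(x)f(y)}\varphi(x)\varphi(y)\,dx\,dy .$$

For each $v$, the measure $w(v\cdot g)\sigma(dg)$ has mass 1 and second moment $I$. When $g,g'$ are independent with law $\sigma$, we therefore have

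$$\mathbb E\,\Gamma(\rho)=\mathbb E\,\rho^2\Gamma(\rho)=0.\tag{4}$$

Put $\Lambda=(1+\Gamma)^P-1-P\Gamma$. Since $\mathbb E\nu=\sigma$, Eq. (4) gives

$$\mathbb E\Big(\int d\nu-1\Big)^2=\mathbb E\Lambda,\qquad\mathbb E\Big\|\int gg^Td\nu-I\Big\|_F^2=P^2\,\mathbb E\rho^2\Lambda.\tag{5}$$

The density of $\rho$ is at most $\sqrt P(1-\rho^2)^{(P-3)/2}$.

*Small overlaps.* On $|\rho|\le1/2$, the function $\Gamma$ is even and its derivatives up to order four are bounded uniformly in $P$. Hence $\Gamma=\alpha_0+\alpha_2\rho^2+O(\rho^4)$. The region $|\rho|>1/2$ contributes an exponentially small amount to Eq. (4). Using $\mathbb E\rho^2=1/P$, $\mathbb E\rho^4=3/(P(P+2))$ and $\mathbb E\rho^6=O(P^{-3})$, we find

$$\alpha_0+\frac{\alpha_2}P=O(P^{-2}),\qquad\alpha_0+\frac{3\alpha_2}{P+2}=O(P^{-2}).$$

Thus $\alpha_2=O(P^{-1})$ and $\alpha_0=O(P^{-2})$. Set $z=\sqrt P\rho$. For a small constant $\rho_0$ and $|\rho|\le\rho_0$, we obtain $P|\Gamma|\le C(1+z^4)/P\le1+z^2/8$. Moreover, $|\Lambda|\le(P\Gamma)^2e^{P|\Gamma|}$, and $z$ has density at most $e^{-z^2/4}$. This region therefore contributes $O(1/P)$ to both expressions in Eq. (5).

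*Large overlaps.* Keep the first term of $q$ when $xy>0$ and the second when $xy<0$. Uniformly in $0\le\rho<1$, this gives

$$\sqrt{1-\rho^2}\,(1+\Gamma(\rho))\le\tfrac12\big(e^{\rho/(1+\rho)}+e^{-\rho/(1-\rho)}\big)+o(1).$$

For $\rho>0$, the two exponentials are strictly smaller than $1+\rho$ and $1-\rho$, respectively. Their average tends to $\sqrt e/2<1$ as $\rho\to1$. The right side is thus bounded away from 1 on $\rho\ge\rho_0$. We apply this bound to $P-3$ factors of $(1+\Gamma)^P$ and bound each of the other three by $CP^2$. It follows that $|\rho|\ge\rho_0$ contributes an exponentially small amount to Eq. (5).

By Markov's inequality, with probability at least $3/4$, the normalized measure $\nu$ has second moment $I+O(P^{-1/2})$. On its support, each coordinate of $Vg$ is within $P^{-2}$ of its sign. Hence $\operatorname{sign}(Vg)$ has second moment $VV^T+O(P^{-1/2})$. ∎

## Appendix C. Construction of a binary teacher

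**Lemma 5.** *Let $D'=P+k$ with $k\ge1$, and let $s=k^2/(4D'^2)$. Then w.h.p. $\Delta((1+s)W-sI)\le C\omega$.*

*Proof.* Let $T_k$ be the symmetric tridiagonal $P\times P$ matrix with

$$(T_k)_{jj}=2j-1+k,\qquad(T_k)_{j,j+1}=\sqrt{j(j+k)} .$$

It is obtained from $BB^T$ in (F2) by replacing each $\chi_l$ with $\sqrt l$, as in [9]. W.h.p. every replacement is an error of order at most $\sqrt{\log P}$. By orthogonal invariance, we can couple $W$ with a Haar matrix $\Omega\in SO(P)$ so that, w.h.p.,

$$W=\Omega T_k\Omega^T/D'+O(\omega).\tag{6}$$

The same holds for square Wishart matrices with $k=0$. By Lemma 4, the $C$-Lipschitz function $\Delta(\Omega T_0\Omega^T/P)$ is at most $C\omega$ with probability at least $1/3$. By (F3),

$$\mathbb E\,\Delta(\Omega T_0\Omega^T/P)\le C\omega.\tag{7}$$

We now show that $Y=(1+s)T_k/D'-sI$ is exactly an average of orthogonal conjugates of $T_0/P$. Let $J$ be the permutation matrix that reverses the coordinates. Define $t$ by $1-2t=(1+s)P/D'$. Since $s\le k/P$, we have $0\le t\le1/2$. The tridiagonal matrix

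$$X=\frac{(1-t)\,T_0+t\,JT_0J}P$$

has entries

$$X_{jj}=1+(1+s)\frac{2j-1-P}{D'}=Y_{jj},\qquad X_{j,j+1}=(1+s)\frac{j+k/2}{D'}-\frac s2 .$$

Moreover,

$$j+\frac k2-\sqrt{j(j+k)}=\frac{k^2/4}{j+k/2+\sqrt{j(j+k)}}\ge\frac{k^2}{8D'}=\frac{sD'}2,$$

so $X_{j,j+1}\ge Y_{j,j+1}>0$. Let $\Sigma$ be a random diagonal sign matrix whose products $\Sigma_{jj}\Sigma_{j+1,j+1}$ are independent with means $Y_{j,j+1}/X_{j,j+1}$. Then $Y=\mathbb E\,\Sigma X\Sigma$, as claimed.

By convexity of $\Delta$ and invariance of the Haar measure, Eq. (7) implies $\mathbb E\,\Delta(\Omega Y\Omega^T)\le C\omega$. Conjugates by matrices of determinant $-1$ cause no difficulty because $T_0$ commutes with a reflection. Applying (F3) once more and using Eq. (6) proves the lemma. ∎

*Proof of Theorem 1(a).* Let $a_*=\max_i|a_i|$ and $b_*^2=1-a_*^2=\min_ib_i^2$. Let $M\in\mathcal B_P$ be the second moment of independent signs with means $a_i/a_*$. Then

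$$a_*^2M=aa^T+\operatorname{diag}(b_i^2-b_*^2).$$

By Eqs. (1) and (2), w.h.p.

$$Q=a_*^2M+b_*^2Q',\qquad Q'=W+O(\omega),$$

and $Q'$ has unit diagonal. Lemma 5 provides $\bar Q\in\mathcal B_P$ such that

$$(1+s)Q'=\bar Q+s(I+E),\qquad\|E\|\le C\omega/s .$$

The matrix $E$ has zero diagonal. The margin $s=(1-P/D')^2/4$ increases with $D$, and it exceeds $2C\omega$ when $\kappa_2$ is large enough. By (F1), $I+E$ is then binary. By convexity, so are $Q'$ and $Q$. ∎

## Appendix D. Absence of a binary teacher

We prove Theorem 1(b). If $Q$ is the second moment of $\mu$, then the support of $\mu$ lies in the range of $V$. Suppose that $2\le D<P$ and fix $\xi$. The first $D$ equations of $Vg=\xi$ almost surely determine $g\ne0$. The next equation then holds with probability zero, since the rows of $V$ have a joint density on a product of spheres. Hence $\pi=0$ in this case.

From now on, $0<\delta\le1/3$ and $0\le D-P\le\kappa P^{3/4}$ with $\kappa\le1$. We will choose a small absolute constant $\varepsilon$, and then $\kappa$. The constants $C$ depend on neither. All the high probability events below are defined without reference to $\mu$, and we work on their intersection.

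Suppose that $Q=\langle\xi\xi^T\rangle$, where $\langle\cdot\rangle$ is the average over a law $\mu$. Replacing $\xi$ by $-\xi$ when needed, we assume that its magnetization $m$ is nonnegative. Put $u(\xi)=1-m^2$. Then $\xi$ has at most $Pu/2$ negative entries, and its projection on $\mathbf 1^\perp$ has squared length $Pu$.

Let $\lambda_1\le\dots\le\lambda_{P-1}$ be the eigenvalues of the quadratic form $ZZ^T/D$ on $\mathbf 1^\perp$. Its eigenvectors $e_j$ form a uniformly random orthonormal basis of $\mathbf 1^\perp$. Let $\tilde R=R/R_0$. Since $A^Te_j=\sqrt\delta Z^Te_j$,

$$\big\langle(e_j\cdot\tilde R\xi)^2\big\rangle=\delta\lambda_jD/R_0^2=(1+o(1))\,\delta\lambda_j.\tag{8}$$

### D.1 Nearly unanimous columns have positive weight

**Lemma 6.** *For fixed $\varepsilon>0$, w.h.p. every such $\mu$ satisfies $\mu(u<\varepsilon)\ge1-2.95\,\delta\ge1/60$.*

*Proof.* Let $\psi(r)=\min(r^{-5/2},L)$, where $L$ depends only on $\varepsilon$. Define

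$$\Theta(\xi)=\frac1P\sum_j\psi(j/P)(e_j\cdot\xi)^2 .$$

We compare two bounds on $\Theta+2u/3$.

*Average under $\mu$.* By Eq. (1), $|\tilde R\xi-\xi|^2=o(\delta P)$. Eq. (8) and the Marchenko–Pastur law then give

$$\langle\Theta+2u/3\rangle\le\delta\Big(\int_0^1r^{-5/2}\lambda(r)\,dr+\frac23+o(1)\Big),$$

where $\lambda(r)$ is the quantile function of the Marchenko–Pastur law of ratio one.

The function $x=\sqrt\lambda$ solves $x'=\pi/\sqrt{4-x^2}$, with $x(0)=0$ and $x(1)=2$. This equation shows first that $x$ is convex and then that $x'$ is convex. Hence $x(r)/r=\int_0^1x'(rt)\,dt$ is convex, and so is its square. Comparing with the chord gives $\lambda(r)/r^2\le\pi^2/4+(4-\pi^2/4)r$. For large $P$, we conclude that

$$\langle\Theta+2u/3\rangle\le\delta\Big(\frac{\pi^2+10}3+o(1)\Big)\le6.63\,\delta.\tag{9}$$

*Individual columns.* Fix $\xi$ with $u\ge\varepsilon$. The ratio $\Theta/u$ has the law of $\sum_j\psi(j/P)\gamma_j^2/|\gamma|^2$, where $\gamma$ is standard Gaussian in $\mathbb R^{P-1}$. This ratio is independent of $|\gamma|$, and $\Pr(|\gamma|^2\le P)\ge1/2$. For all $\theta,\eta>0$, Chernoff's bound gives

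$$\Pr(\Theta\le\theta u)\le2\,e^{P\eta\theta/2}\prod_j\big(1+\eta\psi(j/P)\big)^{-1/2}.$$

We take $\theta=2.25/u-2/3$ and $\eta=0.7^{5/2}u^{5/3}$. Extending the integral to $(0,\infty)$ and bounding its tail shows that

$$\int_0^1\log(1+\eta r^{-5/2})\,dr\ge\frac{\pi\,\eta^{2/5}}{\sin(2\pi/5)}-\frac{2\eta}3 .$$

For large $L$ and $P$, truncation and the Riemann sum change the left side by less than $0.001\,\varepsilon^{2/3}$, uniformly in $\eta\le1$. Moreover,

$$2\log2+2.25\cdot0.7^{5/2}-\frac{0.7\,\pi}{\sin(2\pi/5)}<1.3863+0.9225-2.3122<-0.003 .$$

By (F6), the expected number of columns with a given magnetization and $\Theta\le\theta u$ is at most $2\exp(-0.001\,P\varepsilon^{2/3})$. Thus, w.h.p., every $\xi$ with $u\ge\varepsilon$ has $\Theta+2u/3\ge2.25$. Eq. (9) now gives $\mu(u\ge\varepsilon)\le6.63\,\delta/2.25\le2.95\,\delta$. ∎

### D.2 These columns cluster around one vertex

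**Lemma 7.** *If $\varepsilon$ is small enough, then w.h.p. the existence of $\mu$ implies that there are a vertex $\xi^0$ with fewer than $\varepsilon P/2$ negative entries and a vector $g\in\mathbb R^D$ such that*

$$|g|^2\le1+C\delta,\qquad\|Vg-\xi^0\|_1\le C\delta\kappa^2\sqrt P.\tag{10}$$

*Proof.* Let $\xi,\xi'$ be independent samples of $\mu$, and let $\ell$ be their Hamming distance. Consider all powers of two $K\le2\varepsilon P$. For each of them, we apply (F4) and (F5) with $r=r(K)$ and $F=\operatorname{span}(e_1,\dots,e_r)$. The fixed subspaces in (F5) are the projections on $\mathbf 1^\perp$ of the $K$-dimensional coordinate subspaces. W.h.p. all these bounds hold together.

If $\ell\le K$, then $x=\tilde R(\xi-\xi')$ has at most $K\le P/2$ nonzero entries. Its projection on $\mathbf 1^\perp$ thus has squared length at least $|x|^2/2\ge\ell$. By Eq. (3), $|\Pi_Fx|^2\ge r\ell/(4P)$. This bound holds for all sparse vectors at once, so the dependence of $\tilde R$ on $Z$ does not matter. On the other hand, Eq. (8) gives $\langle|\Pi_Fx|^2\rangle\le3\delta r\lambda_r$. By (F4),

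$$\langle\ell\,\mathbb 1_{\ell\le K}\rangle\le C\delta\Big(\frac{K^2}P\log^2\frac{eP}K+\kappa^2\sqrt P\Big).\tag{11}$$

Let $K_1$ be a power of two between $P^{0.6}$ and $2P^{0.6}$. We use Eq. (11) at $K=K_1$. For $K>K_1$, we use it to bound the probability of $K/2<\ell\le K$ and sum over $K$. For large $P$, this yields

$$\langle\ell\,\mathbb 1_{\ell\le K_1}\rangle\le C\delta\kappa^2\sqrt P,\qquad\langle\mathbb 1_{K_1<\ell\le\varepsilon P}\rangle\le C\delta\,\varepsilon\log^2(1/\varepsilon).$$

By Lemma 6, conditioning $\xi'$ on $u(\xi')<\varepsilon$ multiplies these averages by at most 60. By Markov's inequality, we can then fix a value $\xi'=\xi^0$ with $u(\xi^0)<\varepsilon$ for which both bounds hold with $180\,C$ in place of $C$. We take $\varepsilon$ so small that the second bound is at most $0.01\,\delta$.

Every $\xi$ with $u<\varepsilon$ is within distance $\varepsilon P$ of $\xi^0$. The Hamming ball of radius $K_1$ around $\xi^0$ therefore has weight

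$$\mu_0\ge1-2.96\,\delta\ge1/75 .$$

Let $\bar\xi$ be the mean of $\mu$ conditioned on this ball. The first bound gives $\|\bar\xi-\xi^0\|_1\le C\delta\kappa^2\sqrt P$. By Jensen's inequality, $\mu_0\bar\xi\bar\xi^T\preceq Q=VV^T$. Hence $\bar\xi=Vg$ for some $g$ with $|g|^2\le1/\mu_0\le1+C\delta$. ∎

### D.3 No such cluster exists

It remains to rule out Eq. (10).

*Fluctuations of $a$.* Condition on typical values of $h$ and $\zeta$. Then the variables

$$a_i=\big(1+\delta|z'_i|^2/t_i^2\big)^{-1/2},\qquad t_i=\sqrt c\,|h|+\sqrt\delta\zeta_i>0,$$

are independent, and $P/2\le t_i^2\le2P$. For $|z_i'|^2\le2P$, the derivative of $a_i$ with respect to $|z_i'|^2$ has magnitude at least $\delta/(CP)$. The density of $|z'_i|^2$ is at most $C/\sqrt P$. For a small absolute constant $c_0$, each pair $(2j-1,2j)$ therefore satisfies

$$|a_{2j-1}-a_{2j}|\ge c_0\delta/\sqrt P$$

with probability at least $3/4$. W.h.p. at least $P/4$ pairs do so. If a vector $p$ has at most $P/8$ nonzero entries, then at least $P/8$ of these pairs avoid its support. For all such $p$ and all $g_0\ge1/2$, it follows that

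$$|\mathbf 1-g_0a+p|\ge c_0\delta/8.\tag{12}$$

*Size of $g$.* Suppose that Eq. (10) holds. Write $g=(g_0,g')$ and $D_b=\operatorname{diag}(b)$, so that $Vg=g_0a+D_bUg'$. Average this identity over the coordinates where $\xi^0_i=1$, of which there are at least $P/2$. Since $0<a_i\le1$ and $|g'|\le C$, we get for large $P$

$$g_0\ge1-\frac{C(\delta+\sqrt\delta\,|g'|)}{\sqrt P}\ge\frac12 .$$

Therefore $|g'|^2\le C\delta+2(1-g_0)\le C\delta+C\sqrt\delta\,|g'|$, which gives

$$|g'|\le C\sqrt\delta.\tag{13}$$

*Sparse approximation.* Write $Vg=\mathbf 1+p+p'$, where $p$ consists of $\xi^0-\mathbf 1$ together with the $\lceil\varepsilon P\rceil$ entries of $Vg-\xi^0$ that are largest in magnitude. Then $p$ has at most $K=\lceil2\varepsilon P\rceil\le P/8$ nonzero entries, and

$$|p'|\le\frac{\|Vg-\xi^0\|_1}{\sqrt{\varepsilon P}}\le\frac{C\delta\kappa^2}{\sqrt\varepsilon}.$$

Consider the vector

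$$y=D_b^{-1}(\mathbf 1-g_0a+p)=Ug'-D_b^{-1}p'.\tag{14}$$

By Eqs. (1) and (12), $|y|\ge\sqrt\delta/C$.

*Projection on the small eigenvalues.* Multiply the rows of $U$ by new independent $\chi_{D'}$ variables. The result is a standard Gaussian matrix $G$ that is independent of $(a,b)$, and w.h.p. $\|G/\sqrt D-U\|=o(1)$. Let $F$ be spanned by the eigenvectors of $GG^T$ with the $r(K)$ smallest eigenvalues. It is a uniformly random subspace independent of $(a,b)$. Its relative dimension $r(K)/P$ converges to

$$\vartheta=2C_1\varepsilon\log\frac e{2\varepsilon}.$$

By the first expression in Eq. (14), $y$ lies in the sum of $\operatorname{span}(D_b^{-1}\mathbf 1,D_b^{-1}a)$ and a $K$-dimensional coordinate subspace. Applying (F5) conditionally on $(a,b)$ gives

$$|\Pi_Fy|\ge\sqrt{\vartheta\delta}/C .$$

By (F4), $\|\Pi_FU\|\le C\vartheta+o(1)$. The second expression in Eq. (14), together with Eq. (13), gives

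$$|\Pi_Fy|\le C\sqrt\delta\,\Big(\vartheta+\frac{\kappa^2}{\sqrt\varepsilon}+o(1)\Big).$$

Combining these bounds, we obtain $\sqrt\vartheta\le C\vartheta+C\kappa^2/\sqrt\varepsilon+o(1)$, in which $\delta$ no longer appears. Choose $\varepsilon$ small enough for Lemma 7 and for $C\vartheta\le\sqrt\vartheta/3$. Then choose $\kappa=\kappa_1$ so that $C\kappa^2/\sqrt\varepsilon\le\sqrt\vartheta/3$. The inequality fails for large $P$, so w.h.p. $\mu$ does not exist. This proves Theorem 1(b). ∎

## Appendix E. The limit $c\to1$

*Proof of Corollary 2.* Fix $P$, $D$, $h$ and $Z$, and let $\delta\to0$. Then $a_i=1-O(\delta)$ and $b_iU_i/\sqrt\delta\to z_i'/|h|$, so

$$\frac{1-Q_{ij}}\delta\longrightarrow\frac{|z_i'-z_j'|^2}{2|h|^2}.$$

Near the origin, the image of $\mathcal B_P$ under $Q\mapsto(1-Q_{ij})_{i<j}$ coincides with $\mathrm{CUT}_P$. The vector $d_{ij}=|z_i'-z'_j|^2$ is in linear bijection with the quadratic form $Z'Z'^T$ on $\mathbf 1^\perp$. This form is a Wishart matrix of size $P-1$ with $D'\ge P-1$ degrees of freedom. Hence $d$ has a density and almost surely avoids the boundary of $\mathrm{CUT}_P$. By dominated convergence,

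$$\Pr(d\in\mathrm{CUT}_P)=\lim_{c\to1}\pi(c,P,D).$$

The claim follows because Theorem 1 is uniform in $c$. ∎

*Proof of Corollary 3.* Take $D'=P$. The Wishart matrix $S$ of the preceding proof then has density proportional to $e^{-\operatorname{tr}S/2}$ on the positive semidefinite cone, and $\operatorname{tr}S=\frac1P\sum_{i<j}d_{ij}$. The density of $d$ on $\mathrm{NEG}_P$ thus depends only on $\sum_{i<j}d_{ij}$. By homogeneity, the volume ratio equals $\Pr(d\in\mathrm{CUT}_P)$, which tends to zero by Corollary 2. ∎
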